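# Minimum Alphabet Sizes of Dithered Quantizers for Distributed Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dithered scalar quantizers with a modulo interval are studied for the distributed coding of Gaussian sources. The alphabet sizes that bring the single-letter rates and distortions within $\epsilon$ of a fixed point on a Berger-Tung dominant face are characterized up to a factor $1+o(1)$ as $\epsilon\to0$. Distortion is mean-square error for two encoders and error covariance for more. The characterization is a sphere-packing problem for Cartesian products of subsets of the line. Gaussian shaping is shown to be optimal at the corner points. For two encoders, it is also optimal between the corners if the correlation coefficient of the Gaussian descriptions has magnitude at most $\sqrt3/2$. This threshold is sharp: above it, and up to $\cos(\pi/12)$, bimodal shaping permits alphabets that are too small for every symmetric unimodal shaping density.

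## I. Introduction

Polar coded quantization (PCQ) represents a real source with an $M$-ary alphabet and runs one binary polar code for each of the $\log_2M$ bit levels. The alphabet size thus fixes the number of codes. The variant PCQ-mod combines amplitude shift keying (ASK) with a modulo interval, a dither, and a shaping density.

Şener, Kramer, Shamai, Böhnke, and Xu [1] analyzed this structure for two Gaussian sources, building on the Wyner-Ziv analysis in [2]. They showed that truncated Gaussian shaping approaches the Berger-Tung corner points as the intervals and alphabets grow. Other rates follow by time-sharing. We ask how much smaller the alphabets can be with any other dithered quantizer and any decoder.

### A. Distributed Source Coding with Finite Alphabets

The Berger-Tung region [3], [4] is optimal for distributed source (DS) coding of two Gaussian sources under mean-square error (MSE) [5]. Successive decoding of its corner points is studied in [6]. The bounds in [1], [2], and the flatness-factor analysis of polar lattices [7], give sufficient conditions on the alphabets. For the point-to-point Gaussian channel, the loss due to an $M$-point constellation is exponentially small in $M$, and the order of the exponent is known [8], [9]. We know of no earlier converse for the joint alphabet sizes of distributed quantizers.

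Our decoder undoes all modulo operations jointly. This idea is due to work on integer-forcing source coding [10] and on unwrapping Gaussian vectors [11].

### B. Contributions and Organization

Fix the source and a target point, and let the gap $\epsilon$ to this point vanish. We prove the following for dithered schemes.

- The minimal alphabet sizes are proportional to $\log(1/\epsilon)$. The constants solve a packing problem with one constraint for each active rate bound. ASK with Gaussian mixture shaping achieves them.
- The encoders of [1] are optimal at the corner points. Between the corners, two encoders can reduce the product of their alphabet sizes by at most the factor $2/\sqrt3$, and some sources attain this factor.
- For two encoders, the region of alphabet sizes has a closed form if the description correlation $r$ satisfies $|r|\le\sqrt3/2$. Gaussian shaping then achieves the whole region.
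- For $\sqrt3/2<|r|\le\cos(\pi/12)$, symmetric unimodal shaping is suboptimal between the corners. For a symmetric problem with equal alphabets and $r=\cos(\pi/12)$, it needs at least 25% more letters than the optimum. Time-sharing two corner designs needs twice as many.

These results concern information rates, as does the theory in [1]. They do not cover undithered PCQ or finite block lengths.

Sec. II defines the model, and Sec. III states the main theorem. Sec. IV gives the construction and Sec. V the converse. Sec. VI treats two encoders, and Sec. VII lists open problems.

## II. Preliminaries

### A. Notation

Logarithms are natural. The zero-mean Gaussian density with covariance $G$ is $\varphi_G$, and $\|\boldsymbol x\|_G^2=\boldsymbol x^TG^{-1}\boldsymbol x$. A subscript $\mathcal J$ selects a subvector or principal submatrix. The matrix $Q_{\boldsymbol X|\boldsymbol Y}$ is the covariance of $\boldsymbol X-\mathrm E[\boldsymbol X|\boldsymbol Y]$. The average of a periodic function over one period is $\langle f\rangle$.

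We write $L=\log(1/\epsilon)$ and take $L\to\infty$. The letter $C$ denotes constants that may change from line to line and depend on neither $L$ nor the scheme.

### B. Berger-Tung Rates

There are $k$ encoders, and $\boldsymbol X\sim\mathcal N(\boldsymbol 0,Q)$ with $Q\succ0$. The Gaussian descriptions are $\boldsymbol V=\boldsymbol X+\check{\boldsymbol Z}$, where $\check{\boldsymbol Z}$ is independent Gaussian noise with covariance $S=\mathrm{diag}(s_1^2,\dots,s_k^2)\succ0$. Define
$$\Sigma=Q+S,\qquad K=Q_{\boldsymbol X|\boldsymbol V}=(Q^{-1}+S^{-1})^{-1}.$$
The *dominant face* consists of the $\boldsymbol R$ that satisfy
$$\sum_{l\in\mathcal J}R_l\ge I(\boldsymbol X_{\mathcal J};\boldsymbol V_{\mathcal J}|\boldsymbol V_{\mathcal J^c})\quad\text{for all }\mathcal J\tag{1}$$
and whose entries sum to $R_{\rm sum}=\frac12\log(|\Sigma|/|S|)=\frac12\log(|Q|/|K|)$.

Call a nonempty set $\mathcal J$ *tight* if $\sum_{l\in\mathcal J}R_l=I(\boldsymbol X_{\mathcal J};\boldsymbol V_{\mathcal J})$. Equivalently, (1) is an equality for $\mathcal J^c$. The full set is always tight.

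### C. Dithered Schemes

Encoder $l$ has an interval length $A_l>0$ and a measurable test channel $P_l(u|x)$ with $M_l$ letters and period $A_l$ in $x$. It draws $U_l$ from $P_l(\cdot|X_l+D_l)$. The dithers $D_l$ are independent, uniform on $[0,A_l)$, and known to the decoder. Inflation factors can be absorbed into $P_l$. The $A_l$ and $P_l$ may depend on a finite time-sharing variable $T$.

The scheme has *gap $\epsilon$ at $\boldsymbol R$* if
$$\sum_{l\in\mathcal J}(R_l+\epsilon)\ge I(\boldsymbol X_{\mathcal J};\boldsymbol U_{\mathcal J}|\boldsymbol U_{\mathcal J^c},\boldsymbol D,T)\quad\text{for all }\mathcal J,\tag{2}$$
$$Q_{\boldsymbol X|\boldsymbol U,\boldsymbol D,T}\preceq K+\epsilon I_k.\tag{3}$$
For $k=2$ we require only the diagonal of (3), i.e., the usual MSE constraints with $\mathcal D_l=K_{ll}$.

An *ASK scheme* has letters spaced by $\kappa_l=A_l/M_l$ and
$$P_l(u|x)=\frac{q_l(u-x)}{\sum_{u'}q_l(u'-x)},\tag{4}$$
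where the shaping density $q_l$ is extended with period $A_l$ and the denominator is positive. We call it *unimodal* if every $q_l$ is even and non-increasing on $[0,A_l/2]$. The scheme in [1] is unimodal for all parameter choices.

A vector $\boldsymbol m$ is *sufficient* at $\boldsymbol R$ if, for every $\delta>0$ and all large $L$, some dithered scheme has gap $e^{-L}$ and
$$M_l\le(m_l+\delta)\,\frac{\sqrt2}{\pi}\,L,\qquad l=1,\dots,k.\tag{5}$$
Let $\mathcal M(\boldsymbol R)$ be the set of sufficient vectors. Let $\mathcal M_{\rm uni}(\boldsymbol R)$ be the corresponding set for unimodal ASK schemes.

## III. Alphabet Sizes and Product Packings

The *mean spacing* of a nonempty, discrete, periodic set $\mathcal C\subset\mathbb R$ is its period divided by its number of points per period. Such sets $\mathcal C_1,\dots,\mathcal C_k$ form a *packing at $\boldsymbol R$* if, for every tight $\mathcal J$,
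$$\|\boldsymbol c-\boldsymbol c'\|_{\Sigma_{\mathcal J}}\ge1\quad\text{for all distinct }\boldsymbol c,\boldsymbol c'\in\prod_{l\in\mathcal J}\mathcal C_l.\tag{6}$$

**Theorem 1.** Fix $Q$, $S$, and $\boldsymbol R$ on the dominant face.

(a) $\mathcal M(\boldsymbol R)$ is the closure of the set of $\boldsymbol m$ with $m_l\ge b_l/s_l$ for all $l$, where $b_1,\dots,b_k$ are the mean spacings of some packing at $\boldsymbol R$. ASK schemes with wrapped Gaussian mixture shaping achieve this region.

(b) $\mathcal M_{\rm uni}(\boldsymbol R)$ is obtained by permitting only $\mathcal C_l=b_l\mathbb Z$. Truncated Gaussian shaping achieves this region.

We first derive two consequences.

### A. Corner Points

Number the encoders in decoding order. At the corner point, $R_l=\log(\tau_l/s_l)$, where $\tau_l^2$ is the variance of $V_l$ given $V_1,\dots,V_{l-1}$. The set $\{1,\dots,l\}$ is tight. Applying (6) to points that differ only in entry $l$ gives $b_l\ge\tau_l$.

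Conversely, the sets $\tau_l\mathbb Z$ form a packing. If $\mathcal J$ is tight, the chain rule shows that each $V_l$, $l\in\mathcal J$, has variance $\tau_l^2$ given its predecessors in $\mathcal J$. The first entry in which two points differ therefore contributes at least 1 to their squared distance. Hence, at a corner point,
$$\mathcal M(\boldsymbol R)=\mathcal M_{\rm uni}(\boldsymbol R)=\{\boldsymbol m:\ m_l\ge e^{R_l}\text{ for all }l\}.\tag{7}$$

### B. A Sphere-Packing Bound

Let $\beta_k$ be the largest number of points per unit volume of a subset of $\mathbb R^k$ with minimum distance 1. Mapping $\prod_l\mathcal C_l$ by $\Sigma^{-1/2}$ gives $|\Sigma|^{1/2}/\prod_lb_l\le\beta_k$. Every sufficient vector thus satisfies
$$\prod_lm_l\ge e^{R_{\rm sum}}/\beta_k,\tag{8}$$
whereas the least product in (7) is $e^{R_{\rm sum}}$.

It is known that $\beta_2=2/\sqrt3$, $\beta_8=16$, and $\beta_{24}=2^{24}$, attained by the hexagonal, $E_8$, and Leech lattices [12]–[14]. For these $k$, some sources give equality in (8). Let $\Sigma^{-1}$ be a Gram matrix of the lattice with minimum distance 1, choose $S\prec\Sigma$, and let $\boldsymbol R$ be the average of the corner points. A proper subset $\mathcal J$ is then tight only if $\boldsymbol V_{\mathcal J}$ and $\boldsymbol V_{\mathcal J^c}$ are independent. This cannot happen because the lattices are indecomposable, so the sets $\mathcal C_l=\mathbb Z$ form a packing.

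## IV. DS Coding with Mixture Shaping

We prove the direct part of Theorem 1. Fix a packing in which $\mathcal C_l$ has $n_l$ points per period and mean spacing $b_l$. It suffices to obtain the gap $e^{-L+o(L)}$.

### A. Encoders

Choose
$$A_l=\sqrt{8L}\,n_lb_l,\quad M_l=\left\lceil\frac{\sqrt2\,b_l}{\pi s_l}L\right\rceil,\quad \lambda_l=\frac{\kappa_l}{n_l}\le\frac{2\pi s_l}{\sqrt L}.$$
Move the $i$th point in each period of $\sqrt{8L}\,\mathcal C_l$ by at most $\kappa_l=o(1)$ so that it lies in $i\lambda_l+\kappa_l\mathbb Z$. Call the resulting $A_l$-periodic set $\mathcal C_l'$. The $M_l$ translates $u+\mathcal C_l'$, $u=0,\kappa_l,\dots,(M_l-1)\kappa_l$, partition $\lambda_l\mathbb Z$.

Given $x=X_l+D_l$, draw $W_l\in\lambda_l\mathbb Z$ with probabilities proportional to $\varphi_{s_l^2}(w-x)$. Output the $U_l$ for which $W_l\in U_l+\mathcal C_l'$. This is the ASK scheme (4) with
$$q_l(z)=\frac1{n_l}\sum_{c\in\mathcal C_l'}\varphi_{s_l^2}(z+c).$$

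Define $\boldsymbol Y=\boldsymbol W-\boldsymbol D$ and $\tilde{\boldsymbol Z}=\boldsymbol Y-\boldsymbol X$. As in [2], dithering makes $\boldsymbol X,\tilde Z_1,\dots,\tilde Z_k$ independent. The density of $\tilde Z_l$ is $\varphi_{s_l^2}/\vartheta_l$, where Poisson summation gives
$$\vartheta_l(z)=\lambda_l\sum_{j\in\mathbb Z}\varphi_{s_l^2}(z+j\lambda_l)=1+2\xi_l\cos(2\pi z/\lambda_l)+O(\xi_l^4)$$
with $\xi_l=e^{-2\pi^2s_l^2/\lambda_l^2}\le e^{-L/2}$.

The integral of the cosine against $z^2\varphi_{s_l^2}(z)$ is $O(L\xi_l)$. Also, $\tilde Z_l$ is uniform modulo $\lambda_l$, so $\mathrm E[\log\vartheta_l(\tilde Z_l)]=O(\xi_l^2)$. Thus $\tilde Z_l$ has zero mean and
$$\mathrm E[\tilde Z_l^2]=s_l^2+O(Le^{-L}),\qquad h(\tilde Z_l)=h(\check Z_l)+O(Le^{-L}).\tag{9}$$

### B. Decoder

For a set $\mathcal J$, estimate $\boldsymbol W_{\mathcal J}$ by the point of $\prod_{l\in\mathcal J}(U_l+\mathcal C_l')$ nearest to $\boldsymbol D_{\mathcal J}$ in the norm $\|\cdot\|_{\Sigma_{\mathcal J}}$. Let $e_{\mathcal J}$ be the error probability, with $e_\emptyset=0$.

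If $\mathcal J$ is tight, then by (6) an error requires $\|\boldsymbol Y_{\mathcal J}\|_{\Sigma_{\mathcal J}}\ge\sqrt{2L}-o(1)$. The density of $\tilde{\boldsymbol Z}$ is at most $2\varphi_S$, so $e_{\mathcal J}\le e^{-L+o(L)}$. For other sets we have $e_{\mathcal J}\le e^{-L/C}$, since the gaps of each $\mathcal C_l'$ have order $\sqrt L$.

The decoder uses the full set and outputs
$$\hat{\boldsymbol X}=Q\Sigma^{-1}(\hat{\boldsymbol W}-\boldsymbol D).$$
With $\boldsymbol W$ in place of $\hat{\boldsymbol W}$, the error covariance is $K+O(Le^{-L})$ by (9). We have $\|\hat{\boldsymbol W}-\boldsymbol D\|_\Sigma\le\|\boldsymbol Y\|_\Sigma$, so errors add at most a Gaussian tail moment of size $e^{-L+o(L)}$. This gives (3).

### C. Rates

The variable $Y_l$ determines $D_l$ modulo $\lambda_l$, and the $\lfloor D_l/\lambda_l\rfloor$ are independent of $(\boldsymbol X,\boldsymbol Y)$. This gives the dithering identity $I(\boldsymbol X_{\mathcal J};\boldsymbol W_{\mathcal J}|\boldsymbol D)=h(\boldsymbol Y_{\mathcal J})-h(\tilde{\boldsymbol Z}_{\mathcal J})$; cf. [15].

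Let $f_{\mathcal J}=H_2(e_{\mathcal J})+e_{\mathcal J}\sum_l\log M_l$, where $H_2$ is the binary entropy function. We have
$$\begin{aligned}
I(\boldsymbol X_{\mathcal J^c};\boldsymbol U_{\mathcal J^c}|\boldsymbol U_{\mathcal J},\boldsymbol D)
&\overset{(a)}\le I(\boldsymbol X_{\mathcal J^c};\boldsymbol W_{\mathcal J^c}|\boldsymbol W_{\mathcal J},\boldsymbol D)+f_{\mathcal J}\\
&=h(\boldsymbol Y_{\mathcal J^c}|\boldsymbol Y_{\mathcal J})-h(\tilde{\boldsymbol Z}_{\mathcal J^c})+f_{\mathcal J}\\
&\overset{(b)}\le I(\boldsymbol X_{\mathcal J^c};\boldsymbol V_{\mathcal J^c}|\boldsymbol V_{\mathcal J})+O(Le^{-L})+f_{\mathcal J}.
\end{aligned}$$
Step $(a)$ conditions $H(\boldsymbol U_{\mathcal J^c}|\boldsymbol U_{\mathcal J},\boldsymbol D)$ on the error indicator and applies data processing. Step $(b)$ uses (9) and the Gaussian maximum-entropy bound.

If $\mathcal J$ is empty or tight, the excess is $e^{-L+o(L)}$. Otherwise, (1) is strict for $\mathcal J^c$ and the excess is $o(1)$. This proves (2).

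Finally, suppose $\mathcal C_l=b_l\mathbb Z$. Truncating the Gaussian rather than wrapping it conditions $W_l$ on $|W_l-x|\le A_l/2$. Since (6) implies $b_l\ge s_l$, this changes the test channel by $e^{-L+o(L)}$ in total variation, uniformly in $x$. The alphabets and $\hat{\boldsymbol X}$ are polynomially bounded in $L$, so the rates and distortions also change by $e^{-L+o(L)}$.

## V. Converse

Fix a small $\delta>0$ and consider schemes with gap $\epsilon=e^{-L}$ that satisfy (5). We show that each encoder has a letter that is likely at many places on the line, and that these places form a packing. Conditioning on $T$ is implicit until we fix its value.

### A. Individual Distortions

**Lemma 1.** For $k=2$, the diagonal of (3) and the rate bounds (2) imply (3) with $C\epsilon$ in place of $\epsilon$.

*Proof.* We use the hidden-variable argument of [5], [16]. Let $\hat K=Q_{\boldsymbol X|\boldsymbol U,\boldsymbol D}$. If the sources are independent, then $\hat K_{12}=K_{12}=0$. Otherwise, rescale them so that $K^{-1}$ has diagonal entries 1 and off-diagonal entries $-c$, with $0<c<1$.

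Let $\Xi=(X_1+X_2)/\sqrt2$ have minimum MSE $\eta$ given $(\boldsymbol U,\boldsymbol D)$. Set $X_0=\sqrt{2c}\,\Xi+N$ with an independent $N\sim\mathcal N(0,1)$. Since $(Q^{-1})_{12}=-c$, the sources are independent given $X_0$, and also given $(X_0,\boldsymbol U,\boldsymbol D)$. The average of their minimum MSEs given these variables thus equals that of $\Xi$, which is at most $\eta/(1+2c\eta)$ by linear estimation. Therefore
$$\begin{aligned}h(\boldsymbol X|\boldsymbol U,\boldsymbol D)&=h(X_0|\boldsymbol U,\boldsymbol D)+h(\boldsymbol X|X_0,\boldsymbol U,\boldsymbol D)-h(N)\\&\le\log(2\pi e)+\frac12\log\frac{\eta^2}{1+2c\eta}.\end{aligned}$$

The sum-rate bound makes the left side at least $\log(2\pi e)+\frac12\log|K|-2\epsilon$. The last fraction has positive derivative and equals $|K|$ at $\eta=1/(1-c)=K_{11}+K_{12}$. Since $\eta=(\hat K_{11}+\hat K_{22})/2+\hat K_{12}$, we obtain $\hat K_{12}\ge K_{12}-C\epsilon$.

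The sum-rate bound also gives $\mathrm{tr}(K^{-1}(\hat K-K))\ge\log(|\hat K|/|K|)\ge-4\epsilon$. Hence $\hat K_{12}\le K_{12}+C\epsilon$. ∎

### B. Gaussian Posteriors

Apply the encoders in $\mathcal J$ to $\boldsymbol\Theta+\boldsymbol Z$, where $\boldsymbol\Theta$ is uniform over their intervals and $\boldsymbol Z\sim\mathcal N(\boldsymbol0,G)$ is independent. Let $K_G=(G^{-1}+S_{\mathcal J}^{-1})^{-1}$. Let $\hat{\boldsymbol Z}=\mathrm E[\boldsymbol Z|\boldsymbol U_{\mathcal J},\boldsymbol\Theta]$ have error covariance $\hat K_G$. Define
$$\Delta_{\mathcal J}(G)=I(\boldsymbol Z;\boldsymbol U_{\mathcal J}|\boldsymbol\Theta)-\tfrac12\log(|G|/|K_G|),$$
$$\Gamma_{\mathcal J}(G)=\Delta_{\mathcal J}(G)+\tfrac12\mathrm{tr}\big(K_G^{-1}(\hat K_G-K_G)\big).$$
Then $\Gamma_{\mathcal J}(G)\ge0$ is the mean divergence of the posterior of $\boldsymbol Z$ from $\mathcal N(\hat{\boldsymbol Z},K_G)$. Let $\sigma_l^2$ be the variance of $X_l$ given the other sources.

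**Lemma 2.** For some value of $T$, we have $\Gamma_{\mathcal J}(G)\le CLe^{-L}$ for all pairs $(\mathcal J,G)$ in the following list:

- the scalar pair $(\{l\},\sigma_l^2)$ for each $l$;
- one pair with $G=Q_{\mathcal J}+O(1/L)$ for each tight $\mathcal J$.

*Proof.* By Markov's inequality, it suffices to prove the bounds on average over $T$. For the full set, (2) and (3) give $|\Delta(Q)|\le C\epsilon$ and $\Gamma(Q)\le C\epsilon$. Condition on all sources except $X_l$, and absorb the conditional mean of $X_l$ into its dither. The chain rule for divergence gives $\Gamma_{\{l\}}(\sigma_l^2)\le C\epsilon$.

Now let $\mathcal J$ be tight. Subtracting (2) for $\mathcal J^c$ from $I(\boldsymbol X;\boldsymbol U|\boldsymbol D)\ge R_{\rm sum}-C\epsilon$ gives
$$\Delta_{\mathcal J}(Q_{\mathcal J})\ge-C\epsilon.\tag{10}$$

Next, fix $0\prec G\prec Q_{\boldsymbol X_{\mathcal J}|\boldsymbol X_{\mathcal J^c}}$. Form $\boldsymbol X^\circ$ from $\boldsymbol X$ by adding independent Gaussian noise to $\boldsymbol X_{\mathcal J}$ so that $Q_{\boldsymbol X_{\mathcal J}|\boldsymbol X^\circ}=G$. By (3) and the maximum-entropy bound, $I(\boldsymbol X^\circ;\boldsymbol U|\boldsymbol D)\ge I(\boldsymbol X^\circ;\boldsymbol V)-C\epsilon$. Subtracting this from the sum-rate bound gives
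$$\Delta_{\mathcal J}(G)=I(\boldsymbol X;\boldsymbol U|\boldsymbol X^\circ,\boldsymbol D)-I(\boldsymbol X;\boldsymbol V|\boldsymbol X^\circ)\le C\epsilon.\tag{11}$$

We connect (10) and (11) by a de Bruijn identity; cf. [17]. After discarding letters of probability zero, the functions
$$p(\boldsymbol u|\boldsymbol\theta)=\int\prod_{l\in\mathcal J}P_l(u_l|\theta_l+z_l)\,\varphi_G(\boldsymbol z)\,d\boldsymbol z\tag{12}$$
are positive, smooth, and periodic, and $\hat{\boldsymbol z}=G\nabla\log p$. The entropy $H(\boldsymbol U_{\mathcal J}|\boldsymbol\Theta,\boldsymbol Z)$ does not depend on $G$. By the heat equation and integration by parts, the gradient of $I(\boldsymbol Z;\boldsymbol U_{\mathcal J}|\boldsymbol\Theta)$ in $G$ is
$$\tfrac12\mathrm E[\nabla\log p\,(\nabla\log p)^T]=\tfrac12G^{-1}(G-\hat K_G)G^{-1}.$$
Hence $d\Delta_{\mathcal J}=\frac12\mathrm{tr}\big((\hat K_G-K_G)\,d(G^{-1})\big)$. Define $G_\gamma$ for $\gamma\ge1$ by $G_\gamma^{-1}+S_{\mathcal J}^{-1}=\gamma(Q_{\mathcal J}^{-1}+S_{\mathcal J}^{-1})$. Then
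$$\frac d{d\gamma}\big[\gamma\,\Delta_{\mathcal J}(G_\gamma)\big]=\Gamma_{\mathcal J}(G_\gamma).$$
For a large constant $\gamma_0$, (10) and (11) give $\int_1^{\gamma_0}\Gamma_{\mathcal J}(G_\gamma)\,d\gamma\le C\epsilon$. Some $\gamma\in[1,1+1/L]$ therefore has $\Gamma_{\mathcal J}(G_\gamma)\le CL\epsilon$. ∎

Fix this value of $T$. We record two properties of (12) for each listed pair.

First, the posterior density is at most $\varphi_G/p$. Its divergence from the prior thus lies between $\frac12\|\hat{\boldsymbol z}\|_G^2$ and $\log(1/p)$, so
$$\|\nabla\log p\|\le C\sqrt{\log(1/p)}.\tag{13}$$
In particular, $\sqrt{\log(1/p)}$ is $C$-Lipschitz.

Second, if $\Omega$ is the posterior covariance given $(\boldsymbol u,\boldsymbol\theta)$, then
$$B:=\nabla^2\log p+(G+S_{\mathcal J})^{-1}=G^{-1}(\Omega-K_G)G^{-1}.$$
The posterior's divergence from $\mathcal N(\hat{\boldsymbol z},K_G)$ is at least $\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $K_G^{-1}\Omega$. With $\psi(t)=\min(t,t^2)$, Lemma 2 gives
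$$\langle\Psi\rangle\le CLe^{-L},\qquad\Psi(\boldsymbol\theta):=\sum_{\boldsymbol u}p(\boldsymbol u|\boldsymbol\theta)\,\psi(\|B(\boldsymbol u,\boldsymbol\theta)\|).\tag{14}$$
We repeatedly use $t\le\psi(t)+\sqrt{\psi(t)}$.

### C. Resolution of One Encoder

Consider the scalar pair of encoder $l$, and write $p_l$ for (12). Let $s=s_l$ and $\tau^2=\sigma_l^2+s^2$, and define
$$v(u,\theta)=\theta+\tau^2\,\partial_\theta\log p_l(u|\theta).$$
Then $v'=\tau^2B$, so $\mathrm E|v'|\le C\sqrt Le^{-L/2}$ by (14). Let $\nu_l$ be the periodic measure on $\mathbb R$ with $\int f\,d\nu_l=\sum_u\int f(v(u,\theta))\,p_l(u|\theta)\,d\theta$.

**Lemma 3.** $\big\langle|\nu_l*\varphi_{s^2}-1|\big\rangle\le C\sqrt Le^{-L/2}$.

*Proof.* We interpolate as in Stein's method. Let $f$ be $A_l$-periodic with $|f|\le1$. For $0\le t\le t_1=s^2/\tau^2$, set
$$f_t=f*\varphi_{s^2-t^2\tau^2},\qquad\Phi(t)=\mathrm E\big[f_t\big((1-t)v(U_l,\Theta)+t\Theta\big)\big].$$
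The smoothing variance is at least $s^2-t_1^2\tau^2=K_G$, so $|f_t''|\le C$. We have
$$\Phi'(t)=-\mathrm E\big[t\tau^2f_t''+(v-\Theta)f_t'\big]\overset{(a)}=\tau^2(1-t)\,\mathrm E[v'f_t''],$$
where step $(a)$ uses $(v-\theta)p_l=\tau^2p_l'$ and integration by parts over a period. Thus $|\Phi(0)-\Phi(t_1)|\le C\sqrt Le^{-L/2}$.

At $t=t_1$, the argument of $f_t$ is $\Theta+\hat Z$. Pinsker's inequality and Lemma 2 place $\Phi(t_1)$ within $C\sqrt Le^{-L/2}$ of $\mathrm E[f(\Theta+Z)]=\langle f\rangle$. Finally, $\Phi(0)=\langle f\cdot(\nu_l*\varphi_{s^2})\rangle$. Maximize over $f$. ∎

We next use a non-negative bandlimited kernel, as in linear programming bounds [18]. Let $\omega_l=(1-\delta)\sqrt L/s_l$, and let $\chi_l$ be the Fejér kernel with Fourier transform $(1-|\omega|/\omega_l)^+$. Then $\chi_l\ge0$ and $\chi_l(0)=\omega_l/(2\pi)$.

Write $\chi_l=\zeta*\varphi_{s^2}$. We have $\int\zeta=1$ and
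$$\|\zeta\|_1\le C(\|\hat\zeta\|_2+\|\hat\zeta'\|_2)\le L^Ce^{(1-\delta)^2L/2}.$$
Lemma 3 gives $\langle|\nu_l*\chi_l-1|\rangle\le L^Ce^{-\delta L/2}$.

Now choose the origin uniformly over the modulo intervals. By Markov's inequality, some choice satisfies
$$\int_{[-2L,2L]^{\mathcal J}}\Psi\le L^Ce^{-L},\qquad\int_{-2L}^{2L}|\nu_l*\chi_l-1|\le L^Ce^{-\delta L/2}\tag{15}$$
for all listed pairs and all $l$. Fix this origin.

### D. Reuse of Letters

**Lemma 4.** Fix a constant $c$ and a listed pair. Suppose $\boldsymbol\theta_0,\boldsymbol\theta_1\in[-L,L]^{\mathcal J}$ satisfy $p(\boldsymbol u|\boldsymbol\theta_i)\ge L^{-c}$ for the same $\boldsymbol u$. Then $\ell=\|\boldsymbol\theta_1-\boldsymbol\theta_0\|_{G+S_{\mathcal J}}$ is either $O(\sqrt{\log L})$ or at least $(1-\delta)\sqrt{8L}$.

*Proof.* Suppose $\ell<(1-\delta)\sqrt{8L}$. By (15) and Fubini's theorem, we can translate the segment between the points by at most 1 so that the integral of $\Psi$ along it is at most $L^Ce^{-L}$.

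Parametrize the translated segment linearly by $t\in[0,\ell]$, and let $g(t)=\log p(\boldsymbol u|\boldsymbol\theta(t))$. Then $|g''+1|\le C\|B\|$. By (13), both endpoints have $g=O(\log L)$ and $g'=O(\sqrt{\log L})$.

On any initial interval where $g\ge-(1-\delta)L$, we have $\int\psi(\|B\|)\le L^Ce^{-\delta L}$, and hence $\int|g''+1|\le e^{-\delta L/3}$. On that interval,
$$g'(t)=-t+O(\sqrt{\log L}),\qquad g(t)=-t^2/2+o(L).$$
For $t\le\ell/2$, this gives $g(t)\ge-(1-\delta)^2L-o(L)>-(1-\delta)L$. By continuity, the interval reaches the midpoint, so $g'(\ell/2)=-\ell/2+O(\sqrt{\log L})$. Starting from the other endpoint gives $g'(\ell/2)=\ell/2+O(\sqrt{\log L})$. Therefore $\ell=O(\sqrt{\log L})$. ∎

### E. Extracting a Packing

For each $l$, choose a letter $u_l$ with $\int_{-L/2}^{L/2}p_l(u_l|\theta)\,d\theta\ge L/M_l$. Since $M_l=O(L)$, the set
$$\mathcal H_l=\{\theta\in[-L/2,L/2]:\ p_l(u_l|\theta)\ge L^{-2}\}$$
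carries a fraction $1-o(1)$ of this integral. Put $\Lambda=L^{1/4}$, and let $\mathcal B_l$ be a maximal subset of $\mathcal H_l$ with pairwise distances at least $\Lambda$.

Take $\theta_0\in\mathcal B_l$. On $|\theta-\theta_0|\le\Lambda$, (13) gives $p_l(u_l|\theta)\ge e^{-C\sqrt L}$. By (15), $v(u_l,\cdot)$ varies by at most $e^{-L/3}$ on this interval. Its value $v_0$ at $\theta_0$ is $\theta_0+O(\sqrt{\log L})$.

Let $w$ be the integral of $p_l(u_l|\cdot)$ over the interval. Within distance $1/L$ of $v_0$, we have $\nu_l*\chi_l\ge(1-o(1))\,w\,\omega_l/(2\pi)$. The second bound in (15) forces $w\le(1+o(1))2\pi/\omega_l$. These intervals cover $\mathcal H_l$, so
$$\frac L{|\mathcal B_l|}\le(1+o(1))\frac{2\pi M_l}{\omega_l}\le\big(s_lm_l+O(\delta)\big)\sqrt{8L}.\tag{16}$$

Now consider the listed pair of a tight $\mathcal J$, and let $\boldsymbol\theta\in\prod_{l\in\mathcal J}\mathcal B_l$. If $G$ in (12) is replaced by $\mathrm{diag}(\sigma_l^2)$, the integral is at least $L^{-2k}$. At least half of it comes from $\|\boldsymbol z\|\le C\sqrt{\log L}$, where $\varphi_G\ge L^{-C}$. Hence $p(\boldsymbol u_{\mathcal J}|\boldsymbol\theta)\ge L^{-C}$.

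Distinct points of the product are at least $\Lambda$ apart, so Lemma 4 puts them at distance at least $(1-2\delta)\sqrt{8L}$ in the norm $\|\cdot\|_{\Sigma_{\mathcal J}}$. Repeating each $\mathcal B_l$ with period $L+C\sqrt L$ preserves this separation for large $C$. Dividing by $(1-2\delta)\sqrt{8L}$ gives a packing with $b_l\le s_lm_l+O(\delta)$. Letting $\delta\to0$ proves Theorem 1(a).

### F. Unimodal Shaping

A unimodal ASK scheme has two further properties:

1. $P_l(u|x)\ge1/M_l$ if $|x-u|\le\kappa_l/2$.
2. $P_l(u|x)$ does not decrease if $x$ moves closer to $u+A_l\mathbb Z$ by a multiple of $\kappa_l$.

If $\kappa_l\ge\Lambda/10$, property 1 contradicts Lemma 4 for the scalar pair and the letter nearest the origin. So $\kappa_l<\Lambda/10$.

Suppose $\theta_0\in\mathcal B_l$ is at least $\Lambda/3$ from $u_l+A_l\mathbb Z$. Within $O(\sqrt{\log L})$ of $\theta_0$, there is an interval of length at most 1 on which $P_l(u_l|\cdot)$ has integral at least $L^{-3}$, and whose points share a nearest point of $u_l+A_l\mathbb Z$. Shift the interval toward that point by a multiple of $\kappa_l$ in $[\Lambda/10,\Lambda/5]$. By property 2, $p_l(u_l|\cdot)\ge L^{-4}$ on the shifted interval. This again contradicts Lemma 4.

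Distinct points of $\mathcal B_l$ are therefore within $\Lambda/3$ of distinct points of $u_l+A_l\mathbb Z$. Hence $A_l\le(1+o(1))L/|\mathcal B_l|$, and (16) bounds $A_l$. We also have $A_l\ge\Lambda$, since a period in $[\Lambda,2\Lambda]$ would contradict Lemma 4.

By periodicity, the separation argument of Sec. V-E applies with $\mathcal B_l$ replaced by $(\theta_0+A_l\mathbb Z)\cap[-L/2,L/2]$ for any $\theta_0\in\mathcal B_l$. Every lattice vector of length $O(\sqrt L)$ occurs as a difference in this window. The rescaled lattices $A_l\mathbb Z$ thus form a packing, which proves Theorem 1(b). ∎

## VI. Two Encoders

Let $r>0$ be the magnitude of the correlation coefficient of $V_1,V_2$. Let $\boldsymbol R$ lie strictly between the corners, so that only $\{1,2\}$ is tight. Normalize the alphabets by the conditional rates:
$$a_1=m_1e^{-I(X_1;V_1|V_2)},\qquad a_2=m_2e^{-I(X_2;V_2|V_1)}.$$
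By (7), the corners require $(1,1/\sqrt{1-r^2})$ and $(1/\sqrt{1-r^2},1)$. Time-sharing two corner designs thus requires $a_1,a_2\ge1/\sqrt{1-r^2}$.

Define $F(x,y)=x^2-2rxy+y^2$. Let $a^*$ and $a^*_{\rm uni}$ be the least sufficient values of $a_1=a_2$ for all dithered schemes and for unimodal ASK schemes, respectively. For a symmetric problem, these correspond to $M_1=M_2$.

**Theorem 2.** (a) Every sufficient pair satisfies $a_1,a_2\ge1$ and
$$\max(a_1,a_2)\ge2r\quad\text{or}\quad F(a_1,a_2)\ge1.\tag{17}$$
If $r\le\sqrt3/2$, every such pair is sufficient with truncated Gaussian shaping.

(b) If $\sqrt3/2<r\le\cos(\pi/12)$, then
$$a^*=2r<\frac3{\sqrt{9-8r^2}}\le a^*_{\rm uni}.$$

(c) As $r\to1$, both $a^*$ and $a^*_{\rm uni}$ are asymptotic to $\big(3/(4(1-r^2))\big)^{1/4}$.

For the proof, divide $\mathcal C_l$ by the standard deviation of $V_l$ given the other description. The $a_l$ then bound the mean spacings. Condition (6) becomes $F(x,y)\ge1$ for all $(x,y)\ne(0,0)$ with $x\in\mathcal C_1-\mathcal C_1$ and $y\in\mathcal C_2-\mathcal C_2$.

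### A. Gaussian Shaping

The smallest gaps $g_l\le a_l$ of a packing satisfy $g_1,g_2\ge1$ and $F(g_1,g_2)\ge1$. Suppose $a_1,a_2<2r$. For $0<y<2r$ we have
$$F(1,y)=1+y(y-2r)<1.\tag{18}$$
Convexity in the first argument gives $F(a_1,g_2)\ge1$. The same reasoning in the second argument gives $F(a_1,a_2)\ge1$. This proves (17), which is a closed condition.

For achievability with $r\le1/2$, use $\mathbb Z\times\mathbb Z$, since $F(i,j)\ge i^2-|ij|+j^2$.

For $1/2<r\le\sqrt3/2$, the lattice $\mathbb Z\times2r\mathbb Z$ is a packing. Indeed, for integers $i$,
$$F(i,2r)-1=(i-1)(i+1-4r^2)\ge0,$$
and $F(i,2rj)\ge16r^2(1-r^2)\ge3$ for $|j|\ge2$. By symmetry, this covers the first case of (17).

It remains to treat $1\le a_1,a_2<2r$ with $F(a_1,a_2)\ge1$. Since $F(\cdot,a_2)$ decreases up to $ra_2$, (18) gives $a_1>ra_2$. Similarly, $a_2>ra_1$. All coefficients in Selling's identity
$$F(ia_1,ja_2)=ra_1a_2(i-j)^2+a_1(a_1-ra_2)i^2+a_2(a_2-ra_1)j^2$$
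are thus positive. For $(i,j)\ne(0,0)$, at least two of the squares are nonzero. The pairwise sums of the coefficients are $a_1^2$, $a_2^2$, and $F(a_1,a_2)$, all at least 1. This proves part (a).

### B. Bimodal Shaping

For $r>\sqrt3/2$ we have $F(2r,2r)=8r^2(1-r)<1$, so (17) gives $a^*\ge2r$. Choose
$$\mathcal C_1=2r\mathbb Z,\qquad\mathcal C_2=\{0,1\}+4r^2\mathbb Z,$$
with mean spacings $2r$ and $2r^2$. Encoder 2 thus shapes with two Gaussians per modulo interval.

It suffices to check non-negative differences, so $y\in\{0,1\}$ or $y\ge4r^2-1$. The case $x=0$ is immediate. For $x=2r$,
$$F(2r,y)-1=(y-1)(y-4r^2+1)\ge0.$$
For $x\ge4r$, we have $F(x,y)\ge16r^2(1-r^2)\ge1$ because $r\le\cos(\pi/12)$. Hence $a^*=2r$.

Now consider a lattice packing with spacings $g_1\le g$. We claim $g^2(9-8r^2)\ge9$. This is clear if $(1-r^2)g^2\ge1$. Otherwise, set $w=\sqrt{1-(1-r^2)g^2}$. The interval $(rg-w,rg+w)$ contains no multiple of $g_1$, so it lies between $jg_1$ and $(j+1)g_1$ for some $j\ge0$.

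If $j\ge1$, then $rg+w\le2(rg-w)$. If $j=0$, then $w\le(1-r)g\le rg/3$. Both cases give $3w\le rg$, which is the claim. Finally, $2r<3/\sqrt{9-8r^2}$ is equivalent to $(4r^2-3)(8r^2-3)>0$. This proves part (b).

### C. Strong Correlation

The bound (8) reads $a_1a_2\sqrt{1-r^2}\ge\sqrt3/2$, which is the lower bound in part (c).

For the upper bound, the vectors $\boldsymbol e_n=(n+\frac12,\frac{\sqrt3}2)^T$ and $\boldsymbol e_{n+1}$ generate the hexagonal lattice with minimum distance 1. The cosine $r_n$ of their angle satisfies
$$\sqrt{1-r_n^2}=\frac{\sqrt3}{2\|\boldsymbol e_n\|\|\boldsymbol e_{n+1}\|}.$$
The lattices with spacings $\|\boldsymbol e_n\|$ and $\|\boldsymbol e_{n+1}\|$ form a packing for $r=r_n$, and hence for all $r\le r_n$. Choose the least $n$ with $r_n\ge r$. Part (c) follows because $\|\boldsymbol e_n\|/n\to1$. ∎

### D. Examples

The table compares the normalized alphabet sizes for $a_1=a_2$.

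| $r$ | All dithered schemes | Unimodal ASK | Time-shared corner designs |
|---|---|---|---|
| $1/2$ | 1 | 1 | 1.155 |
| $\sqrt3/2$ | 1.732 | 1.732 | 2 |
| $\cos(\pi/12)$ | 1.932 | at least 2.420 | 3.864 |

By Theorem 2(c), the ratio of the last column to the optimum grows without bound as $r\to1$.

The source in [1] has variances 2.5 and covariance 2. Its corner point with rates of 1 and 2 bits corresponds to $s_1^2=1/3$, $s_2^2=1/6$, and $r^2=9/17$. By (7), the least sufficient vector is $\boldsymbol m=(2,4)$, which matches the ratio of the 8-ASK and 16-ASK alphabets chosen there. Time-sharing the two corner designs requires about $(2.92,4)$. Theorem 2(a) shows that about $(2.91,2.74)$ suffices at every point strictly between the corners.

## VII. Conclusions

To first order in $\log(1/\epsilon)$, product packings determine the alphabet sizes of dithered Gaussian DS coding. Truncated Gaussian shaping cannot be improved at the corner points. Between the corners, joint unwrapping can reduce the alphabets, and the best shaping density need not be unimodal.

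We have not found the full two-encoder region in closed form for $r>\sqrt3/2$, nor decided whether unimodal shaping is suboptimal for every such $r$. The converse also relies on dithering, so the corresponding region for undithered distributed PCQ is left open.

## References

[1] M. Y. Şener, G. Kramer, S. Shamai, R. Böhnke, and W. Xu, "Polar coded quantization for distributed source coding," arXiv:2604.18335, 2026.

[2] M. Y. Şener, G. Kramer, S. Shamai, and W. Xu, "Scalar lattices and probabilistic shaping for dithered Wyner-Ziv quantization," in *IEEE Int. Symp. Inf. Theory*, 2025.

[3] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*. Springer, 1978.

[4] S. Y. Tung, "Multiterminal source coding," Ph.D. dissertation, Cornell Univ., 1978.

[5] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

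[6] J. Chen and T. Berger, "Successive Wyner-Ziv coding scheme and its application to the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 4, 2008.

[7] L. Liu, J. Shi, and C. Ling, "Polar lattices for lossy compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021.

[8] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Allerton Conf. Commun., Control, Comput.*, 2010.

[9] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[10] O. Ordentlich and U. Erez, "Integer-forcing source coding," *IEEE Trans. Inf. Theory*, vol. 63, no. 2, 2017.

[11] E. Romanov and O. Ordentlich, "Blind unwrapping of modulo reduced Gaussian vectors: Recovering MSBs from LSBs," arXiv:1901.10396, 2019.

[12] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

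[13] M. Viazovska, "The sphere packing problem in dimension 8," *Ann. Math.*, vol. 185, no. 3, 2017.

[14] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, "The sphere packing problem in dimension 24," *Ann. Math.*, vol. 185, no. 3, 2017.

[15] R. Zamir, *Lattice Coding for Signals and Networks*. Cambridge Univ. Press, 2014.

[16] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[17] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

[18] H. Cohn and N. Elkies, "New upper bounds on sphere packings I," *Ann. Math.*, vol. 157, no. 2, 2003.
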